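\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{question}{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\bar\xi}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}

\title{Optimal Morse Clusters Near the Stability Threshold:\\
A Cube-Root Law and Its Crossover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
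An optimal cluster of $N$ atoms is expected to have diameter of order
$N^{1/3}$, yet the known layer bounds are linear in $N$. We determine the
true order for three-dimensional Morse potentials at and slightly above
their stability threshold. More precisely, let
$4\pi V(r)=(1+\eps)\ell^{-3}e^{-r/\ell}-e^{-r}$ with $0<\ell<1$, which is
stable exactly when $\eps\ge0$. There is $\eps_0(\ell)>0$ such that,
uniformly in $0\le\eps\le\eps_0$ and $N\ge2$, every global minimizer $X$
satisfies
\[
\diam X\asymp N^{2/9}+\eps^{1/4}N^{1/3},
\qquad
E(X)-e_\infty N\asymp\min\bigl(N^{8/9},\,\eps^{-1/2}N^{2/3}\bigr),
\]
where $e_\infty$ is the bulk energy per atom. The cube-root law thus holds
for each fixed $\eps\in(0,\eps_0]$, and the exponent drops to $2/9$ at the
threshold. When $\eps\to0$ and $\eps^{9/4}N\to\infty$, we identify the
surface tension and prove that the limit shape is a ball. No
crystallization is assumed or proved: the surface energy is bounded below
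by inserting the cluster into a randomly translated bulk state of unknown
structure. The number $\eps_0$ is not explicit. For Lennard--Jones
clusters we obtain only a conditional result: a surface energy of order
$N^{2/3}$ implies the cube-root law.
\end{abstract}

\noindent\textbf{MSC 2020:} 82B24 (primary); 90C26, 49Q20 (secondary).\\
\textbf{Keywords:} Morse clusters; diameter bounds; surface energy;
stability threshold; limit shape.

\section{Introduction}\label{sec:intro}

Any deterministic search for an optimal cluster starts from a region known
to contain one. Gaps can always be closed, so the diameter of a minimizer
is at most linear in the number $N$ of atoms \cite{blanc,cp}. For the
Lennard--Jones potential, Kuznetsov and Sahinidis \cite{ks} improved this
by charging energy to unit layers. Their bound has the form
$N-\Theta(\sqrt N)$ \cite{lecomteB}, and it has been refined in
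\cite{lecomteB,li}. Lecomte \cite{lecomte} showed that the obstruction is
structural: a valid separable bilinear layer relaxation, with singleton
cost above $-\frac12$ and a bounded reference, certifies nothing below
$N-O(\sqrt N)$. His theorem also covers the Morse potential, the other
standard benchmark of cluster optimization \cite{dw}, at every stiffness.

The law that these certificates aim at is $\diam X\asymp N^{1/3}$. A
weaker form of it, the formation of a macroscopic object, is posed as an
open problem by Blanc and Lewin \cite[Section 1.4]{bl}. For Morse
potentials the size of a cluster was linked to stability numerically in
\cite{dcbc}. Ca\~nizo and Patacchini \cite{cp} proved that the diameter
stays bounded in the unstable case and tends to infinity in the strictly
stable case, with a linear upper bound. Surface energies have been
obtained for interactions that force a known local structure, such as
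narrow wells in the plane \cite{afs} or wells supplemented by a three-body
term in space \cite{ft}. To our knowledge the order of the diameter had
not been determined for any stable Morse potential in three dimensions.

This paper determines it on an interval of parameters that begins at the
stability threshold. For the potential $e^{-2a(r-1)}-2e^{-a(r-1)}$ the
diameter has order $N^{2/9}$ at $a=\log16$, and order $N^{1/3}$ for every
$a$ in some interval $(\log16,a_0]$. The estimates are uniform across the
crossover, and they hold for every $N$ and every minimizer.

The difficulty is that the bulk energy is unknown. An error of any fixed
size per atom eventually exceeds the surface energy, so an asymptotic
expansion in the parameter cannot treat a fixed potential as
$N\to\infty$. We therefore compare the cluster with the exact bulk state.
We keep the interior of the cluster, remove its surface, and fill the rest
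of space with a random translate of that state. The volume terms cancel
exactly, and near the threshold the seam costs less than the surface that
was removed. A second argument turns surface energy into a diameter bound.
It uses layers, but compares the minimizer with rearrangements of itself,
and so lies outside the class of \cite{lecomte}.

Several ingredients have precedents. Betke, Henk and Wills \cite{bhw}
insert a finite packing into a randomly translated infinite one. The
coarse graining follows the pattern used for Kac potentials \cite{lmp},
and our penalty on the vacuum plays the role of the truncation in
Pirogov--Sinai theory \cite{zah}. The rounding of measures is jittered
sampling \cite{bc}, the local constant is of the kind studied for Riesz
gases \cite{ps}, and the surface tension comes from the Modica--Mortola
inequality \cite{modica}. Diameter bounds by cutting and comparison are
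familiar in liquid-drop models \cite{kmn}.

The proximity to the threshold is essential to the proof. Stiff Morse
potentials and the Lennard--Jones potential remain open; for the latter,
Proposition~\ref{prop:lj} reduces the cube-root law to a statement about
ground-state energies.

\section{The model}\label{sec:model}

\begin{definition}[Morse system]\label{def:model}
Fix $0<\ell<1$, let $0\le\eps\le1$, and put
\[
V(r)=\frac1{4\pi}\Bigl((1+\eps)\ell^{-3}e^{-r/\ell}-e^{-r}\Bigr).
\]
A \emph{configuration} $X=(x_1,\dots,x_N)$ in $\R^3$, repetitions allowed,
is identified with the measure $\mu=\sum_i\delta_{x_i}$ of mass $|\mu|=N$.
Its energy is $E(X)=\sum_{i<j}V(|x_i-x_j|)$, with minimum $E_N$. The
\emph{bulk energy} and the \emph{surface energy} are
\[
e_\infty=\inf_NE_N/N,\qquad f(N)=E_N-e_\infty N,\qquad f(0)=0.
\]
\end{definition}

The potential decreases up to a distance $r_0$, bounded above and below in
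terms of $\ell$, and increases beyond it. A gap longer than $r_0$ in the
projection of a configuration on a line can be shortened with a strict
gain. Hence minimizers exist and have no such gap. Placing clusters far
apart shows that $f$ is subadditive; also $f\ge0$.

The constants $c,C>0$ depend only on $\ell$, unless a subscript indicates
otherwise, and $A\asymp B$ means $cB\le A\le CB$. We work in $\R^3$ or on
a torus $\T=\R^3/T\Z^3$, with $T\ge10$ an integer and $V$ periodized. The
letter $q$ denotes a half-open unit lattice cube, and $q^*$ the concentric
cube of side $3$.

For a finite signed measure $\nu$ let
$Q(\nu)=\frac12\iint V(|x-y|)\,d\nu\,d\nu$. On configurations
$E=Q-\frac12V(0)N$. With $\lambda=e_\infty+\frac12V(0)$, the number $f(N)$
is therefore the minimum of $F(\mu):=Q(\mu)-\lambda|\mu|$ over $|\mu|=N$.
The Fourier transform of the potential is given by
\begin{equation}\label{eq:fourier}
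\tfrac12\widehat V(k)
=\frac{\eps+\beta|k|^2+\gamma|k|^4}{(1+|k|^2)^2(1+\ell^2|k|^2)^2},
\qquad \beta=2(1+\eps-\ell^2),\quad\gamma=1+\eps-\ell^4 .
\end{equation}

\begin{definition}[Energy density]\label{def:density}
Let $L=(1-\Delta)(1-\ell^2\Delta)$ and $u_\nu=L^{-1}\nu\in H^2$. Put
\[
\cA u=(\sqrt\eps\,u,\ \sqrt\beta\,\nabla u,\ \sqrt\gamma\,\Delta u),
\qquad \cE_\nu=|\cA u_\nu|^2 .
\]
\end{definition}

By \eqref{eq:fourier}, $Q(\nu)=\int\cE_\nu$. The operator $L^{-1}$ is
convolution with the probability density
$(e^{-|x|}-e^{-|x|/\ell})/(4\pi(1-\ell^2)|x|)$, so $u_\nu$ is a smoothed
version of $\nu$. Subscripts are omitted when the measure is $\mu$.

\begin{definition}[Scales]\label{def:scales}
On the unit torus put
$\|\nu\|_{-2}^2=\sum_{k\in2\pi\Z^3\setminus\{0\}}|k|^{-4}|\hat\nu(k)|^2$.
Let $\kappa_0$ be the infimum of $|\nu|^{-2/3}\|\nu\|_{-2}^2$ over nonempty
configurations $\nu$, and $\kappa=(\ell^{-4}-1)\kappa_0$. Put
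$\xi=\eps^{-1/2}\in[1,\infty]$ and $W(s)=s^2+3s^{2/3}-4s$. For $\eps>0$ put
\[
\rho_0=\Bigl(\frac\kappa{3\eps}\Bigr)^{3/4},\qquad
p=\eps\rho_0^2,\qquad
\lambda_0=\frac{4p}{\rho_0},\qquad
\sigma=2\sqrt\beta\,p\,\xi\int_0^1\sqrt W .
\]
\end{definition}

Lemma~\ref{lem:grain} shows that $\kappa_0>0$; its value is never needed.
On $[0,\infty)$ the function $W$ is nonnegative and vanishes only at $0$
and $1$. Moreover
\begin{equation}\label{eq:W}
\kappa\rho_0^{2/3}=3p,\qquad\rho_0^2=p\xi^2,\qquad
\eps\rho^2+\kappa\rho^{2/3}-\lambda_0\rho=p\,W(\rho/\rho_0).
\end{equation}

\section{The size law}\label{sec:main}

For real $n\ge0$ write
\[
R(n)=n^{2/9}+\eps^{1/4}n^{1/3},\qquad
S(n)=n^{2/3}\min(n^{2/9},\xi),\qquad
U(n)=n^{2/3}R(n).
\]

\begin{theorem}[Diameter and surface energy near the threshold]
\label{thm:main}
For every $\ell\in(0,1)$ there is $\eps_0>0$ such that, for all
$0\le\eps\le\eps_0$, all $N\ge2$ and every $N$-atom minimizer $X$,
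\[
\diam X\asymp R(N),\qquad f(N)\asymp S(N).
\]
\end{theorem}

\begin{corollary}[Formation of a macroscopic object]\label{cor:macro}
Fix $0<\eps\le\eps_0$. After translation, the measures
$N^{-1}\sum_i\delta_{x_i/N^{1/3}}$ associated with minimizers are supported
in a fixed ball. Each of their weak limit points is a probability measure
with density at most $2\rho_0$.
\end{corollary}

This is property (14) of \cite{bl}.

\begin{theorem}[Surface tension and shape]\label{thm:shape}
Fix $\ell$, and let $\eps\downarrow0$ and $N\to\infty$ along any sequence
with $\eps^{9/4}N\to\infty$. Put $r_N=(3N/(4\pi\rho_0))^{1/3}$. Then
\[
f(N)=(1+o(1))\,4\pi\sigma r_N^2 .
\]
For any choice of minimizers, suitably translated,
$N^{-1}\sum_i\delta_{x_i/r_N}$ converges weakly to the uniform probability
measure on the unit ball.
\end{theorem}

\begin{remark}[Origin of the exponents]
Heuristically, a cloud of radius $R$ has
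$Q\approx\eps N^2R^{-3}+N^2R^{-5}+N^{2/3}R$, the last term being the cost
of its granularity. The best radius is $R(N)$. This calculation does not
exclude a needle or a thin tail, which is the content of
Theorem~\ref{thm:main}. Neither theorem bounds $N$ above in terms of
$\eps$.
\end{remark}

The proofs occupy the next four sections. Section~\ref{sec:paste} shows how
to cut and join configurations, and Section~\ref{sec:local} estimates the
energy of a unit cube. Section~\ref{sec:surface} determines the surface
energy, and Section~\ref{sec:diam} deduces the diameter.

\section{Cutting and pasting}\label{sec:paste}

\begin{lemma}[Rounding]\label{lem:round}
Let $\nu\ge0$ have mass $m$ and be carried by a cube of side $r\ge1$. There
is a random configuration $Z$ with $\Ex Z=\nu$ and
$\lfloor m\rfloor\le|Z|\le\lceil m\rceil$ such that
$\Ex Q(Z-\nu)\le Crm^{2/3}$. On the unit torus the same holds for
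$\|\cdot\|_{-2}^2$, with $r=1$.
\end{lemma}

\begin{proof}
Both quadratic forms have a bounded Lipschitz kernel $K$; the second is
$-|x|/8\pi$ plus a smooth function near the origin. Lift $\nu$ to $[0,1]$
along a $\frac13$-H\"older curve filling the cube. Split the lift into
$\lfloor m\rfloor$ consecutive pieces of mass one, carried by intervals of
lengths $t_i$ with $\sum t_i\le1$, and a remainder of mass $m'<1$.
Independently, draw one point from the image $\nu_i$ of each piece, and
with probability $m'$ one point from the normalized image of the remainder.
Cross terms have mean zero. The $i$th piece contributes
$K(0)-\iint K\,d\nu_i\,d\nu_i\le Crt_i^{1/3}$, and the remainder at most
$Cm'\le Cm^{2/3}$. Finally $\sum t_i^{1/3}\le m^{2/3}$.
\end{proof}

To \emph{round} a positive measure $\nu$ is to apply the lemma
independently in each unit cube. For every fixed $\nu'$ the result $Z$
satisfies
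\begin{equation}\label{eq:round}
\Ex Q(\nu'+Z)\le Q(\nu'+\nu)+C\sum_q\nu(q)^{2/3}.
\end{equation}

\begin{lemma}[Cost of granularity]\label{lem:grain}
Let $\mu$ be a configuration, $m=\mu(q)$ and
$G=\int_{q^*}(|\nabla u|^2+|\Delta u|^2)$. Then
\[
m^{2/3}\le CG,\qquad m\le C\|u\|_{L^2(q^*)},\qquad
\int_qu^2\le C(m^2+G).
\]
Moreover $\kappa_0>0$.
\end{lemma}

\begin{proof}
Put $\bar u=\int_qu$. The equation $\mu=Lu$ and Poincar\'e's inequality
give
\begin{equation}\label{eq:test}
\Bigl|\int\varphi\,d\mu-\bar u\int\varphi\Bigr|
\le C\sqrt G\,\|\varphi\|_{H^2},\qquad\varphi\in C_c^\infty(q^*).
\end{equation}
A fixed bump inside $q$ gives $\bar u\le C(m+\sqrt G)$, and hence the third
claim. A fixed $\varphi\ge1_q$ gives $m\le\int uL\varphi$, and hence the
second.

If $m\ge1$, divide $q$ into $k^3$ equal subcubes with $2m\le k^3\le16m$.
Assign a different empty subcube to each occupied one. For each occupied
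subcube take a nonnegative bump, equal to $1$ on it and supported in its
double, and subtract a bump of the same integral supported inside the
assigned empty subcube. The sum $\varphi$ has $\int\varphi=0$,
$\int\varphi\,d\mu\ge m$ and $\|\varphi\|_{H^2}^2\le Cmk\le Cm^{4/3}$. Now
\eqref{eq:test} gives the first claim. On the unit torus the same
construction gives $m\le Cm^{2/3}\|\mu\|_{-2}$.
\end{proof}

For a set $\Sigma$ write $\omega_\Sigma=\exp(-\dist(\cdot,\Sigma))$, with
$\omega_\varnothing=0$. A \emph{cutoff} is a smooth function $\chi$ with
values in $[0,1]$ for which
$[\chi]:=|\nabla\chi|+|\nabla^2\chi|+|\nabla^3\chi|$ is bounded. Its
\emph{seam} $\Sigma$ is the closure of $\{0<\chi<1\}$. For finite measures
$\nu_1,\nu_2$ the \emph{seam cost} is
\[
\cS(\chi;\nu_1,\nu_2)=\int\omega_\Sigma\,(\cE_{\nu_1}+\cE_{\nu_2})
+\int[\chi]^2(u_{\nu_1}-u_{\nu_2})^2 .
\]

\begin{lemma}[Pasting]\label{lem:paste}
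Let $\chi$ be a cutoff, $\nu$ a finite signed measure and $w=u_\nu$. Then
$\cA u_{\chi\nu}=\chi\cA w+z$, where
\begin{equation}\label{eq:field}
\int\omega_\Sigma^{-1}|z|^2\le C\int[\chi]^2(w^2+|\nabla w|^2).
\end{equation}
If $[\chi]\le C$, the measure $\nu_\chi=\chi\nu_1+(1-\chi)\nu_2$ satisfies
\begin{equation}\label{eq:paste}
Q(\nu_\chi)\le\int\chi\cE_{\nu_1}+\int(1-\chi)\cE_{\nu_2}
+C\cS(\chi;\nu_1,\nu_2).
\end{equation}
If moreover $\nu_1,\nu_2$ are configurations, let $Z$ be obtained from
$\nu_\chi$ by rounding its part on $\{0<\chi<1\}$. Then $\Ex Q(Z)$ obeys the
same bound. When $\nu_2=0$, one also has $|Z|\le|\nu_1|$ and
$\operatorname{Var}|Z|\le\Ex|Z|$.
\end{lemma}

\begin{proof}
We may assume $\Sigma\ne\varnothing$. Put $y=u_{\chi\nu}-\chi w$, so that
$Ly=\chi Lw-L(\chi w)$. For a test function $\varphi$, integration by parts
gives
\begin{align*}
\langle Ly,\varphi\rangle
={}&(1+\ell^2)\int\nabla\chi\cdot(\varphi\nabla w-w\nabla\varphi)
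-\ell^2\int\nabla w\cdot\nabla(2\nabla\chi\cdot\nabla\varphi+\varphi\Delta\chi)\\
&-\ell^2\int(2\nabla\chi\cdot\nabla w+w\Delta\chi)\Delta\varphi .
\end{align*}
Thus $Ly=\sum_{|\alpha|\le2}\partial^\alpha g_\alpha$, where the $g_\alpha$
vanish off $\Sigma$ and are bounded by $C[\chi](|w|+|\nabla w|)$. The same
support and bound hold for $\cA(\chi w)-\chi\cA w$. For $|\alpha|\le4$ the
operator $\partial^\alpha L^{-1}$ is bounded on $L^2$, and its kernel in
$\R^3$ is $O(e^{-|x|})$ for $|x|\ge1$. Its norm from $L^2(q')$ to $L^2(q)$
is therefore at most $Ce^{-3\dist(q,q')/4}$, also on a torus. Schur's test
with the weight $\omega_\Sigma^{-1/2}$ proves \eqref{eq:field}.

Apply this to $\nu_1-\nu_2$. With $A_i=\cA u_{\nu_i}$,
\[
\cE_{\nu_\chi}=|\chi A_1+(1-\chi)A_2+z|^2
\le\chi|A_1|^2+(1-\chi)|A_2|^2
+\omega_\Sigma(|A_1|^2+|A_2|^2)+2\omega_\Sigma^{-1}|z|^2 .
\]
This gives \eqref{eq:paste}, since
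$[\chi]^2|\nabla w|^2\le C\omega_\Sigma(|A_1|^2+|A_2|^2)$. By
\eqref{eq:round} and Lemma~\ref{lem:grain}, rounding adds at most
$C\int\omega_\Sigma(\cE_{\nu_1}+\cE_{\nu_2})$. The last assertions hold
because the mass in each cube is rounded, independently, to an adjacent
integer.
\end{proof}

\begin{lemma}[First energy bounds]\label{lem:crude}
In $\R^3$, $cN^{8/9}\le f(N)+\lambda N\le CU(N)$ and
$0\le\lambda\le C\eps^{1/4}$.
\end{lemma}

\begin{proof}
Recall that $f(N)+\lambda N$ is the minimum of $Q$. By
Lemma~\ref{lem:grain} and Sobolev's inequality, $\sum_q\mu(q)^{2/3}\le CQ$
and $\sum_q\mu(q)^6\le C\int u^6\le CQ^3$. H\"older's inequality gives
$N\le CQ^{15/16}Q^{3/16}=CQ^{9/8}$.

For the upper bound take a smooth bump $\zeta$ of mass $N$ and width
$R=R(N)$. By \eqref{eq:fourier},
$Q(\zeta)\le C(\eps N^2R^{-3}+N^2R^{-5})\le CU(N)$. Lemma~\ref{lem:round}
replaces $\zeta$ by exactly $N$ atoms at mean cost $CRN^{2/3}=CU(N)$.
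Dividing by $N$ and letting $N\to\infty$ bounds $\lambda$.
\end{proof}

\section{The local energy}\label{sec:local}

The next two lemmas show that $\kappa\rho^{2/3}$ is the sharp cost of
granularity at high density $\rho$.

\begin{lemma}[Sharp lower bound]\label{lem:sharp}
In the notation of Lemma~\ref{lem:grain}, consider a sequence of
configurations with $m\to\infty$ and $G=O(m^{2/3})$. Then
\[
\|u/m-1\|_{L^2(q)}\to0,\qquad
\liminf\ \ell^4m^{-2/3}\int_q|\Delta u|^2\ge\kappa_0 .
\]
\end{lemma}

\begin{proof}
Approximating $1_q$ from above and below in \eqref{eq:test} gives
$\bar u/m\to1$. The first claim follows by Poincar\'e's inequality, and
$\mu/m$ tends to Lebesgue measure in the interior of $q^*$. On $q^*$,
\[
m^{-1/3}(\mu-\bar u)=\Delta\psi+w,\qquad
\psi=\ell^2m^{-1/3}\Delta u,\quad
w=m^{-1/3}\bigl(u-\bar u-(1+\ell^2)\Delta u\bigr),
\]
and $\psi,w$ are bounded in $L^2(q^*)$. Pass to a subsequence on which
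$\|\psi\|_{L^2(q)}$ tends to its lower limit $A$.

Fix $\eta>0$, a concentric cube $q'\subset q$ of volume $1-\eta$, and a
cutoff $\chi$ supported inside $q$ and equal to $1$ on $q'$. Regard $q$ as
the unit torus. Then
\[
m^{-1/3}\chi(\mu-\bar u)=\Delta(\chi\psi)+g,\qquad
g=\chi w+\psi\Delta\chi-2\operatorname{div}(\psi\nabla\chi).
\]
The sequence $g$ is bounded in $H^{-1}$, so a subsequence converges in
$H^{-2}$. Hence one smooth periodic function $\tilde g$ satisfies
$\|g-\tilde g\|_{-2}\le\eta$ far along that subsequence. The positive
measure
\[
\nu=\chi\mu+(1-\chi)\bar u+m^{1/3}(\|\tilde g\|_\infty-\tilde g)
\]
differs by a constant from $m^{1/3}(\Delta(\chi\psi)+g-\tilde g)$. It has
mass $(1+o(1))m$, and $\|\nu\|_{-2}\le m^{1/3}(A+\eta+o(1))$. It is the sum
of the configuration $\mu|_{q'}$ and a positive measure of mass at most
$3\eta m$. Rounding the latter gives a competitor for $\kappa_0$, whence
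$\kappa_0\le(A+\eta)^2+C\eta^{2/3}$. Let $\eta\to0$.
\end{proof}

\begin{lemma}[Sharp upper bound]\label{lem:trial}
The following hold on $\T$ as $\rho\to\infty$ and $\eps\to0$, uniformly
in $T$.
\begin{itemize}
\item[(i)] There is a $\Z^3$-periodic configuration of density
$(1+o(1))\rho$ with
$Q\le(1+o(1))(\eps\rho^2+\kappa\rho^{2/3})|\T|$.
\item[(ii)] For each $q$ there is a random configuration $Z$ with
$\Ex Z=\rho1_q$ and $\Ex Q(Z-\rho1_q)\le(\kappa+o(1))\rho^{2/3}$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $\eta>0$ and a configuration of $n$ atoms that attains $\kappa_0$
within a factor $1+\eta$. Let $\nu_k$ be its periodic extension shrunk by
the factor $k$, where $k$ is the largest integer with
$\rho':=nk^3\le\rho$. All frequencies of $\nu_k-\rho'$ have modulus at
least $2\pi k$. By \eqref{eq:fourier}, the function $w=u_{\nu_k-\rho'}$
satisfies
\[
\int_q|\cA w|^2\le(1+\eta)(\kappa+o(1))\rho^{2/3},\qquad
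\int_q(w^2+|\nabla w|^2)=o(\rho^{2/3}).
\]
Adding the zero mode, which contributes $\eps\rho'^2$ per unit volume,
gives (i) up to the factor $1+\eta$.

For (ii), translate $\nu_k$ uniformly at random, take $q'$ and $\chi$ as in
the preceding proof, and put $\nu=\rho1_q+\chi(\nu_k-\rho')$. This is a
positive measure with mean $\rho1_q$. By \eqref{eq:field},
$Q(\nu-\rho1_q)\le(1+\eta)(\kappa+o(1))\rho^{2/3}$. The measure
$\nu-\nu_k|_{q'}$ is positive with mass at most $3\eta\rho$, and rounding
it adds $C(\eta\rho)^{2/3}$. Let $\eta\to0$ slowly.
\end{proof}

Until the end of Section~\ref{sec:surface}, $\eps>0$. Put $v=u/\rho_0$. For
$0<\delta\le1$ let $W_\delta(s)=\min(W(s),s^2/\delta)$, so that
$W_\delta(s)\ge c\min(s,|s-1|)^2$. The \emph{defect} of a configuration in
a unit cube is
\[
D(q)=\int_q\cE-\lambda_0\mu(q)+\delta\int_{q^*}\cE ,
\]
extended additively to unions of unit cubes.

\begin{lemma}[Local inequality]\label{lem:defect}
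For every $\delta$ there is $\eps(\delta)>0$ such that, for
$\eps\le\eps(\delta)$, every configuration and every $q$,
\begin{align}
D(q)&\ge\int_q\bigl(\beta|\nabla u|^2+pW_\delta(v)\bigr),\label{eq:Da}\\
\int_q\cE&\le CD(q)+Cp\,\bigl|q\cap\{v\ge\tfrac12\}\bigr|,\label{eq:Db}\\
\lambda_0\mu(q)&\le C\int_{q^*}\cE.\label{eq:Dc}
\end{align}
The constants do not depend on $\delta$.
\end{lemma}

\begin{proof}
Put $s=\mu(q)/\rho_0$ and $h=p^{-1}\int_{q^*}\cE$. Lemma~\ref{lem:grain}
and \eqref{eq:W} give
\[
s^{2/3}\le Ch,\qquad s^2\le Ch,\qquad\int_qv^2\le C(s^2+\eps h).
\]
The first two imply $s\le Ch$, which is \eqref{eq:Dc}. Inequality
\eqref{eq:Da} asserts that
\[
\Xi:=\int_qv^2+\frac\gamma p\int_q|\Delta u|^2-4s+\delta h
\ \ge\ \int_qW_\delta(v).
\]
If $s\le s_0(\delta)$ and $\eps$ is small, then
$4s+\delta^{-1}\int_qv^2\le\delta h$. If $h\ge h_0(\delta)$, then
$4s+1\le\delta h$, and $W(v)\le v^2+1$. In both cases \eqref{eq:Da} holds,
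and $D(q)\ge\int_q\cE$.

There remains the range $s>s_0$, $h<h_0$, in which $s$ is bounded. Here
Lemma~\ref{lem:sharp} applies uniformly as $\eps\to0$. It gives
$\|v-s\|_{L^2(q)}=o(1)$ and $\Xi\ge W(s)+\delta h-o(1)$. Since
$\delta h\ge c\delta s_0^{2/3}$ and $\int_qW(v)=W(s)+o(1)$, we obtain both
\eqref{eq:Da} and $D(q)\ge pW(s)$. Finally $\int_q\cE\le D(q)+4ps$. If
$s\notin[\frac34,2]$ then $s\le CW(s)$. Otherwise $v\ge\frac12$ on at least
half of $q$. This proves \eqref{eq:Db}.
\end{proof}

\section{The surface energy}\label{sec:surface}

The error $\delta\int_{q^*}\cE$ is proportional to volume, so
Lemma~\ref{lem:defect} cannot usefully be summed over a large cluster. We
shall sum it only near the surface. The parameters are chosen in the
following order: a tolerance $\eta\in(0,\frac14]$, a large integer $J$, a
small $\delta$, and a small $\eps$, each in terms of the preceding ones. Put
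\[
\bx=\lceil\xi\rceil,\qquad b=J\bx,\qquad E_*=p\bx^3,\qquad\Theta=J^{7/4}.
\]
The side $T\ge10b$ of the torus is an arbitrary multiple of $b$.

\subsection{Cells and blocks}

Tile $\T$ by \emph{blocks} of side $b$, and each block by \emph{cells} of
side $\bx$. For a block $B$ let $\hat B$ be the union of $B$ and its $26$
neighbours. Given a configuration, call a cell $A$ \emph{wet}, and put
$\iota_A=1$, if $v\ge\frac12$ on at least half of it. Otherwise call it
\emph{dry} and put $\iota_A=0$. Call a block \emph{heavy} if
$D(\hat B)>\Theta E_*$. Any other block is \emph{full}, with $\iota_B=1$, if
most cells of $\hat B$ are wet, and \emph{void}, with $\iota_B=0$, if not.
Let $\square_y$ be the half-open cube of side $b$ centred at $y$.

\begin{lemma}[Coarse graining]\label{lem:blocks}
Every cell $A$ satisfies
\begin{equation}\label{eq:cell}
p\int_A(v-\iota_A)^2\le CD(A),\qquad
\int_A\cE\le C\bigl(D(A)+\iota_AE_*\bigr).
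\end{equation}
If $B$ is not heavy, then at most $C(D(\hat B)/E_*)^{3/2}$ cells of
$\hat B$ have $\iota_A\ne\iota_B$, and
\begin{equation}\label{eq:block}
p\int_{\hat B}(v-\iota_B)^2\le C\Theta^{1/2}D(\hat B),\qquad
\Bigl|\frac{\mu(\square_y)}{\rho_0b^3}-\iota_B\Bigr|\le\eta\quad(y\in B).
\end{equation}
A full block never touches a void block.
\end{lemma}

\begin{proof}
Let $A$ be a cell or the union of two cells sharing a face. Pointwise,
\[
(v-1)^2\le C\bigl(W_\delta(v)+(\tfrac12-v)_+^2\bigr),\qquad
v^2\le C\bigl(W_\delta(v)+(v-\tfrac12)_+^2\bigr).
\]
If $v\ge\frac12$ on a quarter of $A$, Poincar\'e's inequality for
$(\frac12-v)_+$ and \eqref{eq:Da} give $p\int_A(v-1)^2\le CD(A)$. Likewise
$p\int_Av^2\le CD(A)$ if $v\le\frac12$ on a quarter of $A$. With
\eqref{eq:Db} this proves \eqref{eq:cell}.

For a wet cell and a dry cell sharing a face both bounds apply, so their
union has $D\ge cE_*$. The relative isoperimetric inequality in $\hat B$
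now bounds the number of minority cells. With \eqref{eq:cell}, this gives
the first part of \eqref{eq:block}, and so
$\int_{\hat B}(v-\iota_B)^2\le CJ^{-3/8}b^3$. Approximate the indicator of
$\square_y$ from both sides by fixed smooth functions $\varphi$ of
$(x-y)/b$. Since $\int\varphi\,d\mu=\int uL\varphi$ and
$L\varphi=\varphi+O(b^{-2})$, the second part follows for large $J$. If a
full block touched a void one, it would contain only $O(J^{21/8})$ cells of
each type, out of $J^3$.
\end{proof}

\subsection{The bulk state}

A state of least energy per atom may leave most of the torus empty. To
prevent this, define
\[
P(\mu)=pJ^{-2}\bigl|\{y\in\T:\mu(\square_y)<\tfrac12\rho_0b^3\}\bigr|,
\qquad
\lambda_T=\min_{\mu\ne0}\frac{Q(\mu)+P(\mu)}{|\mu|},
\]
the minimum being over configurations. It is attained, at some $Y$, because
$Q(\mu)\ge\eps|\mu|^2/|\T|$ and both $Q$ and $P$ are continuous in the
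positions. With $F_T(\mu)=Q(\mu)-\lambda_T|\mu|$,
\begin{equation}\label{eq:bulk}
F_T(\mu)+P(\mu)\ge0\ \text{ for every configuration }\mu,\qquad
F_T(Y)+P(Y)=0 .
\end{equation}

\begin{lemma}[The bulk state is nearly uniform]\label{lem:bulk}
We have $\lambda\le\lambda_T$, $|\lambda_T-\lambda_0|\le C\delta\lambda_0$,
and
\[
|Y|\le C\rho_0|\T|,\qquad Q(Y)\le Cp|\T|,\qquad
\int_\T(v_Y-1)^2\le C_J\delta|\T| .
\]
\end{lemma}

\begin{proof}
Large finite portions of the periodic extension of $Y$ give
$\lambda\le Q(Y)/|Y|\le\lambda_T$. The configuration of
Lemma~\ref{lem:trial}(i) with $\rho=\rho_0$ has $P=0$, so
$\lambda_T\le(1+\delta)\lambda_0$. The bounds on $|Y|$ and $Q(Y)$ follow
from $\eps|Y|^2/|\T|\le Q(Y)\le\lambda_T|Y|$. The total defect of $Y$ is
\[
0\le D(\T)=(1+27\delta)Q(Y)-\lambda_0|Y| .
\]
Hence $\lambda_0\le(1+27\delta)\lambda_T$. Also, by \eqref{eq:bulk},
$D(\T)+P(Y)\le C\delta p|\T|$. Every point of a void block is counted in
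$P(Y)$, by \eqref{eq:block}. So the void and heavy blocks of $Y$ have total
volume at most $C_J\delta|\T|$. Use \eqref{eq:cell} on these blocks and
\eqref{eq:block} on the full ones.
\end{proof}

From now on $Y$ is translated by a uniformly distributed vector. Its mean,
and the means of $\cE_Y$ and $(v_Y-1)^2$, are then constant on $\T$.

\subsection{The insertion inequality}

Given a configuration $\mu$ on $\T$, let $N_H$ be its number of heavy
blocks. Let $\Lambda_0$ be the union of its heavy and void blocks, and let
$\Lambda_i$ be obtained from $\Lambda_0$ by adding $i$ layers of
neighbouring blocks. Since full and void blocks never touch,
$\Lambda_3\setminus\Lambda_0$ consists of at most $CN_H$ blocks, all full.

\begin{proposition}[Insertion inequality]\label{prop:insert}
For every configuration $\mu$ on $\T$,
\begin{equation}\label{eq:ins1}
N_HE_*+\int_{\Lambda_2}\cE\le C_JF_T(\mu).
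\end{equation}
Moreover there is $g\in W^{1,1}(\T;[0,1])$, with $g=1$ off $\Lambda_2$ and
$g\le Cv$ on $\Lambda_0$, such that
\begin{equation}\label{eq:ins2}
(1-\eta)\,\sigma\int|\nabla g|\le F_T(\mu).
\end{equation}
\end{proposition}

\begin{proof}
Put $\mathcal D=D(\Lambda_1)$, so that $N_H\Theta E_*\le27\mathcal D$. A
void block $B$ has at most $C\Theta^{1/2}D(\hat B)/E_*$ wet cells, and
$\Lambda_2$ contains at most $CN_H$ blocks that are not void. Thus
\eqref{eq:cell} gives
\begin{equation}\label{eq:near}
N_HE_*+\int_{\Lambda_2}\cE\le C_J\mathcal D .
\end{equation}
Call a quantity \emph{negligible} if it is at most
$(CJ^{-1/12}+C_J\delta)\mathcal D$.

\emph{Step 1: the seam.} Let $\Omega_j$ be $\Lambda_0$ with $j$ layers of
cells added, so that $\Omega_J=\Lambda_1$ and $\Omega_{2J}=\Lambda_2$.
Average over $J+5\le j\le2J-5$. By Lemma~\ref{lem:blocks} there is a $j$
for which the band $\Gamma=\Omega_{j+5}\setminus\Omega_{j-5}$ satisfies
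\begin{equation}\label{eq:band}
\#\{\text{cells}\}\le CN_HJ^2,\qquad
\#\{\text{dry cells}\}\le\frac{CN_H\Theta^{3/2}}J,\qquad
D(\Gamma)\le\frac{CN_H\Theta E_*}J .
\end{equation}
Put $t=J^{-1/3}\bx$, which is at least $1$ for small $\eps$. Let $\chi_1$
be the indicator of $\T\setminus\Omega_j$, mollified at radius $t$. Take the
dry cells of $\Omega_{j+1}\setminus\Omega_{j-1}$ together with all cells
touching them, and let $\chi_2$ be the indicator of the complement,
mollified at radius $\bx/2$. Set $\chi=\chi_1\chi_2$.

Then $\chi=0$ on $\Omega_{j-3}$ and $\chi=1$ off $\Omega_{j+3}$. We have
$[\chi]\le C/t$ everywhere. On a dry cell $[\chi]\le C/\bx$, since there
either $\chi_2=0$ or $\chi_1$ is constant. By \eqref{eq:band}, the seam
$\Sigma$ meets at most
\begin{equation}\label{eq:seamvol}
C\bx^3N_H\bigl(J^{5/3}+\Theta^{3/2}/J\bigr)\le CJ^{-1/12}\mathcal D/p
\end{equation}
unit cubes.

\emph{Step 2: the mean seam cost is negligible.} By \eqref{eq:seamvol},
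$p\int\omega_\Sigma$ is negligible, and hence so is
$\Ex\int\omega_\Sigma\cE_Y$. By \eqref{eq:Db},
\[
\int\omega_\Sigma\cE\le Cp\int\omega_\Sigma
+C\sum_qe^{-\dist(q,\Sigma)}D(q).
\]
The cubes of $\Gamma$ contribute at most $D(\Gamma)$ to the sum. All other
cubes are at distance at least $\bx$ from $\Sigma$. Those in $\Lambda_0$
contribute at most $e^{-\bx}\mathcal D$. Those in full blocks contribute at
most $Ce^{-\bx}N_H\Theta E_*$, because a full block has defect at most
$\Theta E_*$ and $\Sigma$ meets at most $CN_H$ blocks. For small $\eps$ all
these terms are negligible.

For the mismatch of densities, $\rho_0^2\le p\bx^2$, \eqref{eq:cell} and
\eqref{eq:band} give
\[
\int[\chi]^2(u-\rho_0)^2
\le CJ^{2/3}D(\Gamma)+CE_*N_H\Theta^{3/2}/J\le CJ^{-1/8}\mathcal D .
\]
By Lemma~\ref{lem:bulk},
$\Ex\int[\chi]^2(u_Y-\rho_0)^2\le C_J\delta\mathcal D$. Hence
$\Ex\,\cS(\chi;\mu,Y)$ is negligible.

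\emph{Step 3: insertion.} Let $Z$ be the configuration obtained from
$\chi\mu+(1-\chi)Y$ in Lemma~\ref{lem:paste}. For $y\in\Lambda_0$ it agrees
with $Y$ on $\square_y$. For $y\notin\Lambda_3$ it agrees with $\mu$ on
$\square_y$, and by \eqref{eq:block} such a point is not counted in $P(Z)$.
With $\theta=|\T|^{-1}\int(1-\chi)\ge|\Lambda_0|/|\T|$, this gives
\[
\Ex P(Z)\le\theta P(Y)+CpJ^{-2}N_Hb^3,
\]
and the last term is negligible. By \eqref{eq:bulk} and
Lemma~\ref{lem:paste},
\[
0\le\Ex\bigl(F_T(Z)+P(Z)\bigr)
\le\int\chi\cE-\lambda_T\int\chi\,d\mu
+\theta\bigl(F_T(Y)+P(Y)\bigr)+\text{negligible}.
\]
The term containing $Y$ is exactly zero, whatever the size of the torus.
Consequently
\[
F_T(\mu)\ge\int(1-\chi)\cE-\lambda_T\int(1-\chi)\,d\mu-\text{negligible}.
\]
By \eqref{eq:Dc}, the unit cubes meeting $\Sigma$ contribute at least
$-C\int\omega_\Sigma\cE$ to the right side. Let $\Omega$ be the union of
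the remaining unit cubes on which $\chi=0$, so that
$\Lambda_1\subset\Omega\subset\Omega_{j+3}$. By the definition of $D$,
\eqref{eq:Dc} and Lemma~\ref{lem:bulk}, these contribute at least
$D(\Omega)-C\delta\int_{\Lambda_2}\cE$. In view of \eqref{eq:near},
\begin{equation}\label{eq:gain}
F_T(\mu)\ge D(\Omega)-\text{negligible},\qquad D(\Omega)\ge\mathcal D .
\end{equation}
Together with \eqref{eq:near}, this proves \eqref{eq:ins1}.

\emph{Step 4: the perimeter.} Put
\[
\Phi(s)=\frac{\int_0^{\min(s,1)}\sqrt{W_\delta}}{\int_0^1\sqrt{W_\delta}},
\qquad
\sigma_\delta=2\sqrt\beta\,p\,\xi\int_0^1\sqrt{W_\delta},
\qquad
g=\chi+(1-\chi)\Phi(v).
\]
The function $\Phi$ is Lipschitz uniformly in $\delta$, and
$\sigma_\delta|\nabla\Phi(v)|\le\beta|\nabla u|^2+pW_\delta(v)$. Also
\[
\sigma_\delta|\nabla\chi|\,(1-\Phi(v))
\le Cp\,1_\Sigma+C[\chi]^2(u-\rho_0)^2 .
\]
By \eqref{eq:Da} and Step~2,
$\sigma_\delta\int|\nabla g|\le D(\Omega)+\text{negligible}$. Since
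$\sigma_\delta/\sigma\to1$ as $\delta\to0$, \eqref{eq:gain} gives
\eqref{eq:ins2}.
\end{proof}

In particular $F_T\ge0$ on all configurations. The torus energy of a fixed
finite configuration tends to its energy in $\R^3$, so
$\limsup_T\lambda_T\le\lambda$. Thus $\lambda_T\to\lambda$, and
\begin{equation}\label{eq:limit}
F_T(\mu)\to F(\mu)\qquad(T\to\infty),
\end{equation}
uniformly over configurations of bounded mass and diameter.

\subsection{The matching upper bound}

\begin{proposition}[Trial droplet]\label{prop:drop}
For every $\eta\in(0,\frac1{10}]$ there are $\eps_1,K>0$ such that, for
$0<\eps\le\eps_1$ and $N\ge K\eps^{-9/4}$,
\[
f(N)\le(1+C\eta)\,4\pi\sigma r_N^2+\max_{n\le4\eta N}f(n).
\]
\end{proposition}

\begin{proof}
By approximating a solution of $\sqrt\beta\,\varphi'=-\sqrt{W(\varphi)}$,
choose a smooth $\varphi:\R\to[0,1]$, equal to $1$ on $(-\infty,1]$ and to
$0$ on some $[K_0,\infty)$, with $|\varphi'|\le C$ and
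\[
p\xi\int\bigl(\beta\varphi'^2+W(\varphi)\bigr)\le(1+\eta)\sigma
\]
for all small $\eps$. Put $r=(1-\eta)r_N$, so that $r/\xi\ge cK^{1/3}$, and
$\zeta(x)=\rho_0\varphi((|x|-r)/\xi)$. Let $\chi$ equal $1$ for $|x|\le r$
and $0$ for $|x|\ge r+\eta\xi$, with $[\chi]\le C/(\eta\xi)$. Work on a
large torus.

Let $Z_1$ be obtained from $\chi Y$ by rounding on $\{0<\chi<1\}$.
Independently construct $Z_2$ with mean $(1-\chi)\zeta$, cube by cube. In
each unit cube use Lemma~\ref{lem:trial}(ii) for the constant
$\inf_q(1-\chi)\zeta$ if it exceeds $\sqrt{\rho_0}$, and round what is
left, which has mass $o(\rho_0)$. Then $Z=Z_1+Z_2$ satisfies, as
$\eps\to0$,
\[
\Ex Q(Z)\le\Ex Q\bigl(\chi Y+(1-\chi)\zeta\bigr)
+C\,\Ex\!\int\omega_\Sigma\cE_Y
+\kappa\int_{|x|>r}\zeta^{2/3}+o(p\xi r^2).
\]
Jensen's inequality gives $\cE_\zeta\le L^{-1}|\cA\zeta|^2\le Cp$, and
$|u_\zeta-\zeta|\le C\rho_0/\xi$. Therefore
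\begin{gather*}
\int(1-\chi)\cE_\zeta
\le\int_{|x|>r}\bigl(\eps\zeta^2+\beta|\nabla\zeta|^2\bigr)+o(p\xi r^2),\\
\Ex\,\cS(\chi;Y,\zeta)\le Cp\xi r^2\bigl(\eta+\eta^{-1}(C_J\delta+\eps)\bigr).
\end{gather*}
Now use \eqref{eq:paste}, the inequality $F_T(Y)\le0$,
Lemma~\ref{lem:bulk} and \eqref{eq:W}. For small $\delta,\eps$ and large
$K$,
\[
\Ex F_T(Z)\le\int_{|x|>r}\bigl(\beta|\nabla\zeta|^2+pW(\zeta/\rho_0)\bigr)
+C\eta p\xi r^2\le(1+C\eta)\,4\pi\sigma r^2 .
\]

It remains to count atoms. We have
$\int\chi\,dY-\rho_0\int\chi=\int(u_Y-\rho_0)L\chi$, and the shell
$r<|x|<r+K_0\xi$ carries mean mass $O(K_0\rho_0\xi r^2)$ for both $Y$
and $Z$. Hence
\[
\Ex\bigl||Z|-(1-\eta)^3N\bigr|\le C\bigl(\sqrt{C_J\delta}+K_0\xi/r\bigr)N .
\]
So $(1-4\eta)N\le|Z|\le N$ with probability at least $1-\eta$. Since
$F_T\ge0$, some realization in this event has
$F_T(Z)\le(1-\eta)^{-1}\Ex F_T(Z)$. Conclude with \eqref{eq:limit} and
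$f(N)\le F(Z)+f(N-|Z|)$.
\end{proof}

\begin{proof}[Proof of the energy estimate in Theorem~\ref{thm:main}]
We prove it for all $N\ge1$. Lemma~\ref{lem:crude} settles $\eps=0$. For
$\eps>0$ it gives $f(N)\ge cS(N)$ when $N\le c_1\eps^{-9/4}$, for a small
$c_1$, and $f(N)\le C_KS(N)$ when $N\le K\eps^{-9/4}$. Since
$\sigma r_N^2\asymp\xi N^{2/3}$, Proposition~\ref{prop:drop} with
$\eta=\frac1{10}$ and $K\ge1$ extends the upper bound to all $N$ by
induction.

For the lower bound fix $\eta=\frac14$ and admissible $J,\delta$. Place a
minimizer on a torus so large that $F_T(\mu)\le f(N)+1$. By \eqref{eq:Dc}
and \eqref{eq:ins1},
\begin{equation}\label{eq:outside}
\lambda_0\mu(\Lambda_0)\le C_J(f(N)+1).
\end{equation}
Each full block contains between $\frac34\rho_0b^3$ and $\frac54\rho_0b^3$
atoms, so their union may be regarded as a bounded subset of $\R^3$. Its
boundary faces belong to heavy blocks. By the isoperimetric inequality it
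has at most $CN_H^{3/2}$ blocks. With $y=(f(N)+1)/E_*$ we get
\[
N\le C\rho_0\bx^3\,(y+y^{3/2}).
\]
Here $\rho_0\bx^3\asymp\eps^{-9/4}$ and $E_*\asymp\eps^{-2}$. For
$N\ge c_1\eps^{-9/4}$ and small $\eps$, this gives
$f(N)\ge c\,\xi N^{2/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
The last term in Proposition~\ref{prop:drop} is now at most
$C\eta^{2/3}\sigma r_N^2$. Hence $f(N)\le(1+o(1))4\pi\sigma r_N^2$, and
$f(N)/p=o(r_N^3)$.

Fix $\eta,J,\delta$ and place a minimizer on a large torus as above. Let
$\mathcal G$ be the union of its full blocks. By \eqref{eq:ins1} and
\eqref{eq:outside},
\[
\mu(\Lambda_0)=o(N),\qquad
|\Lambda_2\setminus\Lambda_0|+\int_{\Lambda_0}v^2=o(r_N^3).
\]
By \eqref{eq:block}, $\rho_0|\mathcal G|=(1+O(\eta))N$. The coarea formula
and \eqref{eq:ins2} give a level $s\in(\eta,1)$ such that
$\mathcal O=\{g>s\}$ satisfies
\[
(1-\eta)^2\sigma\operatorname{Per}(\mathcal O)\le f(N)+1,\qquad
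|\mathcal O\,\triangle\,\mathcal G|=o(r_N^3).
\]
The set $\mathcal O$ lies within a distance of the atoms that is bounded
independently of $T$, so it may be regarded as a subset of $\R^3$. The
isoperimetric inequality gives $f(N)\ge(1-C\eta)4\pi\sigma r_N^2$.

By the upper bound, the perimeter of $\mathcal O$ exceeds that of a ball of
the same volume by a factor $1+O(\eta)$. The quantitative isoperimetric
inequality \cite{fmp} states that such a set differs from some ball of that
volume by a set of measure $O(\sqrt\eta)|\mathcal O|$. Finally $\mu$ has
density $(1+O(\eta))\rho_0$ on each block of $\mathcal G$, and
$b=o(r_N)$. Letting $\eta\to0$ proves both assertions.
\end{proof}

\section{The diameter}\label{sec:diam}

A long cluster can be cut cheaply into many pieces of comparable size, and
merging them saves surface energy. To find such pieces we look in the most
slender part of the cluster.

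\begin{proof}[Proof of the diameter estimate in Theorem~\ref{thm:main}]
Let $\mu$ be a minimizer of diameter $d$. Then $d\ge r_0$, since otherwise
a dilation lowers the energy. Half of the mass of $u$ therefore lies in a
ball of radius $Cd$. The Sobolev and H\"older inequalities give
\[
cN^2d^{-5}+c\,\eps N^2d^{-3}\le Q(\mu)\le CU(N).
\]
Use the first term if $N\le\eps^{-9/4}$ and the second otherwise. This
yields $d\ge cR(N)$.

For the upper bound, put a diameter along the first axis, so that the atoms
project into $[0,d]$. Identify a closed interval $I\subset[0,d]$ with the
slab $I\times\R^2$. Let $n(I)$ be the least real $n\ge1$ such that
\[
\int\omega_I\,d\mu\le n,\qquad\int\omega_I\cE\le U(n).
\]
This is continuous in $I$. Choose $I$ maximizing $M=|I|/R(n(I))$. Since
$n([0,d])\le CN$, it suffices to show that $M\le C$. Write $n=n(I)$ and
$t=\min(n^{2/9},\xi)$, so that $S(n)=tU(n)/R(n)$. Let $K$ be a large
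integer, to be fixed in terms of $\ell$, and suppose that $M$ is large in
terms of $K$.

\emph{Step 1: cheap seams.} We have $t^{-2}\int_Iu^2\le CU(n)$. If $t=\xi$,
this follows from $\eps u^2\le\cE$. Otherwise tile the slab by cubes of
side between $t$ and $2t$. Poincar\'e's inequality and
$\int_Iu\le C\int\omega_I\,d\mu$ give
\[
t^{-2}\int_Iu^2\le C\int_I|\nabla u|^2+Ct^{-5}\Bigl(\int_Iu\Bigr)^2
\le CU(n)+Cn^{8/9}.
\]
Divide $I$ into $K$ consecutive groups of five intervals, each of length
$h=|I|/(5K)\ge Mt/(5K)$. Let $I_j$ be the middle interval of the $j$th
group. Let $\chi_j$ be a cutoff depending on the first coordinate, equal to
$1$ on the three middle intervals and to $0$ outside the group. Let it vary
only on two intervals of length $t$, with $[\chi_j]\le C/t$. Averaging over
the positions of these two intervals, we can arrange that
\begin{equation}\label{eq:cheap}
\sum_j\cS(\chi_j;\mu,0)
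\le\frac{C_Kt}{|I|}\Bigl(\int\omega_I\cE+t^{-2}\int_Iu^2\Bigr)
\le\frac{C_K}M\,S(n).
\end{equation}

\emph{Step 2: two comparisons.} Put $n_j=\int\chi_j\,d\mu$ and
$F_j=\int\chi_j\cE-\lambda n_j$. Gaps have length at most $r_0$, so
$1\le n_j\le n$. Apply Lemma~\ref{lem:paste} to $\chi_j\mu$. By the
Paley--Zygmund inequality, the resulting configuration has at least $n_j/2$
atoms with probability at least $\frac18$. Since $f\ge cS$,
\begin{equation}\label{eq:low}
F_j\ge cS(n_j)-C_KS(n)/M .
\end{equation}
Next let $\mathcal J\subset\{1,\dots,K\}$, and let $Z$ be obtained from
$(1-\sum_{j\in\mathcal J}\chi_j)\mu$ by the same lemma. Then $|Z|\le N$,
and minimality gives
\[
F(\mu)=f(N)\le F(Z)+CS(N-|Z|).
\]
Take expectations, using \eqref{eq:paste}, \eqref{eq:cheap} and the
concavity of $S$:
\begin{equation}\label{eq:up}
\sum_{j\in\mathcal J}F_j
\le CS\Bigl(\sum_{j\in\mathcal J}n_j\Bigr)+C_KS(n)/M .
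\end{equation}

\emph{Step 3: no piece is small.} The choice of $I$ gives
$R(n(I_j))\ge R(n)/(5K)$, so $n(I_j)\ge(5K)^{-9/2}n$. On the other hand
$\omega_{I_j}\le\chi_j+e^{-h}\omega_I$. Using \eqref{eq:up} with
$\mathcal J=\{j\}$, together with $S\le U$ and $\lambda n_j\le CU(n_j)$, we
obtain
\[
\int\omega_{I_j}d\mu\le n_j+e^{-h}n,\qquad
\int\omega_{I_j}\cE\le CU(n_j)+\Bigl(e^{-h}+\frac{C_K}M\Bigr)U(n).
\]
Thus $n(I_j)\le Cn_j+o(1)\,n$ as $M\to\infty$ with $K$ fixed. For large $M$
it follows that $n_j\ge cK^{-9/2}n$.

\emph{Step 4: merging.} The $K$ numbers $n_j$ lie in $O(\log K)$ dyadic
intervals. Hence $k\ge cK/\log K$ of them lie in one interval $[n',2n']$,
with $n'\ge cK^{-9/2}n$. Applying \eqref{eq:low} and \eqref{eq:up} to these
pieces gives
\[
ck\,S(n')\le C(2k)^{8/9}S(n')+C_KS(n')/M .
\]
Here $c$ and $C$ do not depend on $K$. Fix $K$ so large that necessarily
$ck\ge C(2k)^{8/9}+1$. Then $M\le C_K$, as required.
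\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:macro}]
The supports are bounded by Theorem~\ref{thm:main}. By \eqref{eq:outside}
and \eqref{eq:block}, all but $O_\eps(N^{2/3})$ atoms lie in blocks of
fixed side on which the density is at most $2\rho_0$.
\end{proof}

\section{Instances}\label{sec:instances}

\subsection{Morse clusters}

After a change of units, the potential $C_re^{-r/\ell_r}-C_ae^{-r/\ell_a}$
with $\ell_r<\ell_a$ takes the form in Definition~\ref{def:model}, with
$\ell=\ell_r/\ell_a$ and $1+\eps=\ell^3C_r/C_a$. For
$e^{-2a(r-1)}-2e^{-a(r-1)}$ this means $\ell=\frac12$ and
$\eps=e^a/16-1$.

\begin{corollary}[The normalized Morse family]\label{cor:morse}
There is $a_0>\log16$ such that, uniformly in $\log16\le a\le a_0$ and
$N\ge2$, the minimizers for $e^{-2a(r-1)}-2e^{-a(r-1)}$ satisfy
\[
\diam X\asymp N^{2/9}+(a-\log16)^{1/4}N^{1/3}.
\]
\end{corollary}

For $0<a<\log16$ the diameter is bounded in $N$ \cite[Theorem 1.2]{cp}. The
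growth exponent is therefore $0$, $\frac29$ and $\frac13$ below, at and
just above the threshold. At and above the threshold, the relaxations
covered by the ceiling of \cite{lecomte} certify no span smaller than
$N-O(\sqrt N)$.

\subsection{Lennard--Jones clusters}

\begin{proposition}[Conditional cube-root law]\label{prop:lj}
Suppose that the ground-state energies for $r^{-12}-2r^{-6}$ in $\R^3$
satisfy $E_N-e_\infty N\asymp N^{2/3}$. Then every minimizer with $N\ge2$
has $\diam X\asymp N^{1/3}$.
\end{proposition}

\begin{proof}
Interatomic distances in minimizers have a positive lower bound independent
of $N$ \cite{blanc}, which gives $\diam X\ge cN^{1/3}$. Projected gaps have
length at most $1$. In Section~\ref{sec:diam}, let $n(I)$ be the larger of
$1$ and the number of atoms in the slab. Let $M=\sup_I|I|/n(I)^{1/3}$, and
choose $I$ with ratio at least $M/2$.

Subdivide $I$ as before, and let $X_j$ consist of the atoms between two
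planes, one in the first and one in the fifth interval of the $j$th group.
For large $M$ we have $|X_j|\ge n(I_j)\ge n/(10K)^3$. By separation, an atom
of $X_j$ at distance $s$ from the nearer plane interacts with
$X\setminus X_j$ by at most $C(1+s)^{-3}$ in absolute value. Averaging over
the planes makes the total at most $C_Kn/|I|\le C_Kn^{2/3}/M$. Replace
$k\ge cK/\log K$ pieces with sizes in $[n',2n']$ by one optimal cluster
placed far away. Minimality gives
\[
ck\,n'^{2/3}\le C(2kn')^{2/3}+C_Kn'^{2/3}/M,
\]
which bounds $M$ as in Step~4.
\end{proof}

\section{What the theorems do not say}\label{sec:limits}

The number $\eps_0$ comes from the compactness argument of
Lemma~\ref{lem:sharp} and is not explicit. We do not claim that
Corollary~\ref{cor:morse} reaches the tabulated stiffness $a=3$, although
$\log16\approx2.77$. The theorems say nothing about periodicity, and the
constant $\kappa_0$ is not evaluated. The ball in Theorem~\ref{thm:shape}
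appears only as $\eps\to0$; at fixed $\eps$ a small anisotropy is not
excluded.

The restriction on $\eps$ reflects the mechanism of the proof. Near the
threshold a free surface has thickness $\xi$, and two regions of nearly
equal density can be joined across a much thinner layer, whatever their
microscopic structures. The Lennard--Jones potential has no such separation
of scales, and we have not proved the hypothesis of
Proposition~\ref{prop:lj}.

\begin{question}[Away from the threshold]
Is $E_N-e_\infty N$ of order $N^{2/3}$ for the Morse potential at every
stiffness $a>\log16$, and for the Lennard--Jones potential?
\end{question}

\section*{Declarations}

\paragraph{Data availability.} No data or numerical computations are used.

\begin{thebibliography}{99}

\bibitem{afs} Y. Au Yeung, G. Friesecke and B. Schmidt, Minimizing atomic
configurations of short range pair potentials in two dimensions:
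crystallization in the Wulff shape, \emph{Calc. Var. Partial Differential
Equations} 44 (2012), 81--100.

\bibitem{bc} J. Beck and W. W. L. Chen, \emph{Irregularities of
Distribution}, Cambridge University Press, 1987.

\bibitem{bhw} U. Betke, M. Henk and J. M. Wills, Finite and infinite
packings, \emph{J. Reine Angew. Math.} 453 (1994), 165--191.

\bibitem{blanc} X. Blanc, Lower bound for the interatomic distance in
Lennard-Jones clusters, \emph{Comput. Optim. Appl.} 29 (2004), 5--12.

\bibitem{bl} X. Blanc and M. Lewin, The crystallization conjecture: a
review, \emph{EMS Surv. Math. Sci.} 2 (2015), 255--306; arXiv:1504.01153.

\bibitem{cp} J. A. Ca\~nizo and F. S. Patacchini, Discrete minimisers are
close to continuum minimisers for the interaction energy, \emph{Calc. Var.
Partial Differential Equations} 57 (2018); arXiv:1612.09233.

\bibitem{dcbc} M. R. D'Orsogna, Y.-L. Chuang, A. L. Bertozzi and
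L. S. Chayes, Self-propelled particles with soft-core interactions:
patterns, stability, and collapse, \emph{Phys. Rev. Lett.} 96 (2006),
104302.

\bibitem{dw} J. P. K. Doye and D. J. Wales, Structural consequences of the
range of the interatomic potential: a menagerie of clusters,
arXiv:cond-mat/9709201 (1997).

\bibitem{ft} L. Flatley and F. Theil, Face-centered cubic crystallization
of atomistic configurations, \emph{Arch. Ration. Mech. Anal.} 218 (2015),
363--416.

\bibitem{fmp} N. Fusco, F. Maggi and A. Pratelli, The sharp quantitative
isoperimetric inequality, \emph{Ann. of Math.} 168 (2008), 941--980.

\bibitem{kmn} H. Kn\"upfer, C. B. Muratov and M. Novaga, Low density phases
in a uniformly charged liquid, \emph{Comm. Math. Phys.} 345 (2016),
141--183.

\bibitem{ks} A. Kuznetsov and N. V. Sahinidis, New bounds and formulations
for the deterministic global optimization of Lennard--Jones clusters,
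\emph{J. Global Optim.} (2025).

\bibitem{lmp} J. L. Lebowitz, A. Mazel and E. Presutti, Liquid--vapor phase
transitions for systems with finite-range interactions, \emph{J. Stat.
Phys.} 94 (1999), 955--1025.

\bibitem{lecomteB} G. Lecomte, A certified refinement and asymptotic
analysis of the Kuznetsov--Sahinidis diameter bound for Lennard--Jones
clusters, arXiv:2607.09555 (2026).

\bibitem{lecomte} G. Lecomte, The certification limits of KS-type layer
relaxations: a square-root ceiling and its breakdown, arXiv:2607.12134
(2026).

\bibitem{li} X. Li, Exact global optimality and uniqueness of six- and
seven-particle Lennard-Jones clusters via spectral Gram relaxations,
arXiv:2611.37098 (2026).

\bibitem{modica} L. Modica, The gradient theory of phase transitions and
the minimal interface criterion, \emph{Arch. Ration. Mech. Anal.} 98
(1987), 123--142.

\bibitem{ps} M. Petrache and S. Serfaty, Next order asymptotics and
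renormalized energy for Riesz interactions, \emph{J. Inst. Math. Jussieu}
16 (2017), 501--569.

\bibitem{zah} M. Zahradn\'ik, An alternate version of Pirogov--Sinai
theory, \emph{Comm. Math. Phys.} 93 (1984), 559--581.

\end{thebibliography}

\end{document}
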